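# Grouping of extreme value models on homogeneity graphs: exact risk and number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph fused lasso groups the shape parameters of generalized Pareto distributions fitted to many clusters. When no graph is known beforehand, one can join clusters whose separate estimates are close. We determine what the resulting estimator does when the number $J$ of clusters grows and the true shapes differ by amounts comparable to a standard error. For all shapes above $-1/2$, we find the limit of the estimator and its mean squared error. Suppose that each estimate is joined to its $r$ neighbours on either side with adaptive lasso weights. Unless all shapes are equal, exactly one asymptotic penalty level then attains the Bayes risk. It involves no unknown parameter, and equals $\log J$ for $r=1$ and $1/r$ for $r\gg\log J$. For $r=1$ and shapes of known sign, we also count the fitted groups. The bulk of the clusters splits into $C\sqrt{\log J}$ groups with an explicit $C$. At the optimal penalty, two true groups appear as about $\sqrt{\pi\log J}$ groups, whatever their proportions and distance. In the same setting, tuning by BIC loses the whole gain in risk, and the coverage of group-based confidence intervals tends to zero.

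## 1 INTRODUCTION

Extrapolation beyond observed extremes depends mainly on the shape parameter of the generalized Pareto distribution (GPD). A single site rarely has enough exceedances to estimate it well, so information is commonly shared among sites, which we call clusters. This can be done by pooling within regions (Hosking and Wallis 1997) or through Gaussian random effects (Momoki and Yoshida 2026).

Yoshida, Momoki and Kawano (2026), hereafter YMK, proposed to penalize differences of shapes along the edges of a graph. They stated an oracle property for groups separated by a fixed gap. For users without prior information, their supplement tries a *homogeneity graph*, which joins clusters having similar cluster-wise estimates. With this graph the mean squared error (MSE) fell for many clusters. However, coverage deteriorated, and the groups found in Japanese rainfall had no geographical pattern. An oracle property cannot describe these experiments. In the simulation of YMK there are 1100 clusters, and adjacent true shapes differ by about half a standard error. We therefore ask what the method estimates, and what its groups mean, when the true groups cannot be recovered.

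Several earlier studies bear on this question. Ke et al. (2015) fused regression coefficients along a preliminary ranking, and Tang and Song (2016) did so with the adaptive weights of Zou (2006). Chiquet et al. (2017) showed that weights decreasing with distance preserve the order of the data under squared loss. The asymptotic results of these papers concern recovery of separated groups. García Trillos and Slepčev (2016) and Dunlap and Mourrat (2022) obtained continuum limits of local fusion penalties with kernel weights.

For unseparated normal means, the benchmark is the empirical Bayes rule (Robbins 1956), whose risk is attained by the estimators of Brown and Greenshtein (2009) and Jiang and Zhang (2009). Closest to our risk calculation is the work of Barbehenn and Zhao (2023). They observed that, for monotone rules, Stein's risk estimate is a squared loss plus a total variation penalty weighted by the density of the data. They built an estimator by inserting a kernel density estimate.

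We show that ordinary adaptive weights generate a penalty of that form. Its strength is set by the weakest cuts of the graph, and hence by large deviations of the spacings between the cluster-wise estimates. This gives the limiting risk at every penalty level, with a transition at degrees of order $\log J$ (Theorem 1). Bounded weights on a graph of fixed radius, as used by YMK, lead to a different limit (Theorem 2). A finer analysis of the spacings gives the number of fitted groups (Theorem 3) and the behaviour of BIC (Theorem 4). All results concern global minimizers of the penalized GPD likelihood, which is not convex.

Section 2 recalls the GPD and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their scope. Lemmas and proofs are in the Appendix.

## 2 GENERALIZED PARETO DISTRIBUTION

Like YMK, we use the orthogonal parametrization of Chavez-Demoulin and Davison (2005). For $\gamma>-1/2$ and $\sigma>0$, put $\xi=\sigma/(1+\gamma)$ and
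$$
h(y\mid\gamma,\sigma)=\frac1\xi\Big(1+\frac{\gamma y}{\xi}\Big)_+^{-1/\gamma-1},\qquad y>0,
$$
with the exponential density at $\gamma=0$. The score for $(\gamma,\log\sigma)$ has mean zero. Its covariance and the negative expected Hessian both equal
$$
I(\gamma)=\operatorname{diag}\{(1+\gamma)^{-2},(1+2\gamma)^{-1}\}
$$
(Smith 1987, after reparametrization). Thus $m$ exceedances give the shape a standard error of about $(1+\gamma)/\sqrt m$.

## 3 METHOD

### 3.1 Clustered data

Cluster $j\in\{1,\dots,J\}$ provides exceedances $Y_{1j},\dots,Y_{mj}$. Given $\gamma_j$, they are independent with density $h(\cdot\mid\gamma_j,\sigma_j)$. Let $\ell_j$ be their log-likelihood. Shapes are estimated within a compact interval $\Gamma\subset(-1/2,\infty)$, and scales are unrestricted. The cluster-wise estimator $\tilde\gamma_j$ is the smallest maximizer of $\max_\sigma\ell_j(\gamma,\sigma)$ over $\Gamma$.

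### 3.2 Penalization on homogeneity graphs

The estimator $\hat{\boldsymbol\gamma}$ is the shape part of any measurable global minimizer of
$$
-\sum_{j=1}^J\ell_j(\gamma_j,\sigma_j)+\lambda\sum_{j<k}v_{jk}|\gamma_j-\gamma_k|. \tag{1}
$$
A minimizer exists because each likelihood is continuous and vanishes as $\sigma_j\to0$ or $\infty$, uniformly on $\Gamma$. We study two choices of weights.

The *rank graph* has $v_{jk}=1/|\tilde\gamma_j-\tilde\gamma_k|$ if the ranks of $\tilde\gamma_j$ and $\tilde\gamma_k$ differ by at most $r$, and $v_{jk}=0$ otherwise. An infinite weight means an equality constraint, so the way ties are ranked is irrelevant.

The *radius graph* has $v_{jk}=\rho(|\tilde\gamma_j-\tilde\gamma_k|/\delta)$. Here $\rho$ is bounded and nonincreasing, vanishes on $[1,\infty)$, and has $\rho_1=\int_0^1u\rho(u)\,du>0$. The indicator of $[0,1)$ gives the homogeneity graph of YMK with unit weights. Weights of SCAD or MCP shape are also allowed.

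### 3.3 Tuning parameter

For $e=(e_i)_{|i|<r}$ with positive entries, define
$$
\mathcal C(e)=\sum_{k,l\ge0,\ k+l<r}\frac1{e_{-k}+\dots+e_l},\qquad \Lambda(e)=\sum_{|i|<r}(e_i-1-\log e_i).
$$
Let $\kappa(b)=\min\{\mathcal C(e):\Lambda(e)\le b\}$. We write $\beta=\log J$ and $\kappa_{J,r}=\kappa(\beta)$. This is the value of a convex program that depends only on $J$ and $r$. Lemma 4 shows that
$$
\sum_{d=1}^r\frac d{d+\beta+\sqrt{2\beta d}}\ \le\ \kappa_{J,r}\ \le\ \sum_{d=1}^r\frac d{d+\beta}. \tag{2}
$$
For the rank graph we propose $\lambda=1/\kappa_{J,r}$. By (2),
$$
\frac1{\kappa_{J,r}}\sim\frac{2\log J}{r(r+1)}\quad(r\ll\log J),\qquad \frac1{\kappa_{J,r}}\sim\frac1r\quad(r\gg\log J).
$$

YMK instead minimize, up to a constant,
$$
\mathrm{BIC}(\lambda)=-2\sum_j\ell_j(\hat\gamma_j,\hat\sigma_j)+K(\lambda)\log(mJ),
$$
where $K(\lambda)$ is the number of groups. For $r=1$, a group is a maximal run of consecutive ranks with equal fitted shapes.

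## 4 ASYMPTOTIC THEORY

### 4.1 General conditions

Throughout, $m\to\infty$ and $J\to\infty$.

- **(C1)** There is an interior point $\gamma_0$ of $\Gamma$ such that $\gamma_j=\gamma_0+s\theta_j$, where $s=(1+\gamma_0)/\sqrt m$. Each $\theta_j$ has a fixed distribution $G$ with compact support. The scales $\sigma_j$ are nonrandom and arbitrary.
- **(C2)** The clusters can be divided into $D=o(J)$ classes such that, within each class, the vectors $(\theta_j,Y_{1j},\dots,Y_{mj})$ are independent.
- **(C3)** $D=1$, $0\notin\Gamma$, and $\log m\asymp\log J$.

In (C1), both $\gamma_0$ and $G$ are unknown. A discrete $G$ describes true groups. Condition (C2) permits arbitrary dependence, including tail dependence, along a dependency graph of degree less than $D$. Independent clusters have $D=1$. Condition (C3) is used only in Section 4.4. Elsewhere no relation between $m$ and $J$ is needed.

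### 4.2 Oracle estimator

Put $x_j=(\tilde\gamma_j-\gamma_0)/s$ and $\hat t_j=(\hat\gamma_j-\gamma_0)/s$. We measure accuracy by the MSE ratio of YMK, aggregated over clusters:
$$
\mathrm{RM}=\frac{\sum_jE(\hat\gamma_j-\gamma_j)^2}{\sum_jE(\tilde\gamma_j-\gamma_j)^2}.
$$
Let $X=\theta+N$, with $\theta\sim G$ and an independent standard normal $N$. Write $f$ and $F$ for its density and distribution function, and $\|\cdot\|$ for the norm of $L^2(f)$. Tweedie's formula (Robbins 1956; Efron 2011) gives
$$
t_B(x):=E(\theta\mid X=x)=x+\frac{f'(x)}{f(x)},\qquad t_B'(x)=V(x):=\operatorname{Var}(\theta\mid X=x).
$$
The Bayes risk is $R_B=1-\mathcal I$, where $\mathcal I=\int f'^2/f$. The following benchmark is of a standard type.

**Proposition 1.** *Assume (C1) and independent clusters. Every estimator, even one that uses $\gamma_0$, $G$ and all $\sigma_j$, satisfies $\liminf\mathrm{RM}\ge R_B$.*

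### 4.3 Risk of the graph fused lasso estimator

We say that $\hat{\boldsymbol\gamma}$ has the *limit rule* $t$, a Lipschitz function, if
$$
J^{-1}\sum_jE\{\hat t_j-t(x_j)\}^2\to0 .
$$
By Lemma 1(a,b), this implies
$$
\mathrm{RM}\to E\{t(X)-\theta\}^2=R_B+\|t-t_B\|^2. \tag{3}
$$
Let $\operatorname{Iso}$ be the projection in $L^2(f)$ onto the nondecreasing functions.

**Theorem 1.** *Assume (C1) and (C2), and use the rank graph with $r=o(J)$. Suppose that either $D=1$ or $r/(D\log J)\to\infty$. If $\lambda\kappa_{J,r}\to\tau\in[0,\infty]$, the limit rule is*
$$
t_\tau=\operatorname{Iso}\Big(x+\tau\frac{f'}f\Big),\qquad t_\infty\equiv E\theta .
$$
*For $\tau\le1$, we have $\mathrm{RM}\to1-\tau(2-\tau)\mathcal I$. If $G$ is not a point mass, then $\mathrm{RM}\to R_B$ if and only if $\lambda\kappa_{J,r}\to1$.*

The reason is as follows. For a smooth increasing rule $t$, each term of the penalty is a difference quotient, so the penalty is about $\lambda r\sum_jt'(x_j)$. At $\lambda=1/r$ this is the degrees-of-freedom term of Stein's risk estimate. The minimizer can pay less by concentrating its increase on a few unusually wide spacings. This replaces $r$ by $\kappa_{J,r}$, and the transition at $r\asymp\log J$ is of the kind found by Erdős and Rényi (1970).

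**Theorem 2.** *Assume (C1) and (C2), and use the radius graph. Put $\omega=\delta/s$. Suppose that $\omega\to0$, $J\omega/(D\log J)\to\infty$ and $2\rho_1\lambda sJ\omega^2\to\tau\in[0,\infty)$. Then the limit rule is $\operatorname{Iso}(x+\tau f')$, and $\lim\mathrm{RM}>R_B$. If $0<\tau\le\sqrt{2\pi}$, then for every $G$,*
$$
\mathrm{RM}\to1-\tau\int f'^2\,(2-\tau f)<1 .
$$

Thus a moderate penalty on the radius graph lowers the MSE even when $G$ is continuous. A lower MSE is therefore no evidence that groups exist.

### 4.4 Number of groups

Let $K[a,b]$ be the number of fitted groups that contain a cluster with $x_j\in[a,b]$.

**Theorem 3.** *Assume (C1)–(C3), and use the rank graph with $r=1$ and $\lambda/\log J\to\tau\in(0,1]$. If $\tau=1$, suppose that $G$ is not a point mass. Then, for all real $a<b$,*
$$
\frac{K[a,b]}{\sqrt{\log J}}\ \xrightarrow{P}\ \int_a^b\sqrt{\frac{1-\tau+\tau V(x)}{\pi\tau}}\,dx .
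$$

At the optimal penalty, the density of group boundaries is thus proportional to the posterior standard deviation. Suppose that $G$ has two atoms at distance $d$, and let $p(x)$ be the posterior probability of the upper one. Then $V=d^2p(1-p)$ and $p'=d\,p(1-p)$, so
$$
\int_{\mathbb R}\sqrt V\,dx=\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi .
$$
For $\tau=1$, the limit in Theorem 3 therefore increases to $\sqrt\pi$ as $[a,b]\uparrow\mathbb R$. It does not depend on $d$ or on the proportions of the two groups.

**Theorem 4.** *Assume (C1)–(C3), and use the rank graph with $r=1$. Let $\hat\lambda$ bring BIC within one of its infimum over $\lambda>0$. The resulting estimator has the limit rule $t(x)=x$, so that $\mathrm{RM}\to1$. If $\mathcal A_j$ is the fitted group of cluster $j$, then for every fixed $z>0$,*
$$
\frac1J\sum_jP\Big(|\hat\gamma_j-\gamma_j|\le z\,\frac{1+\hat\gamma_j}{\sqrt{m|\mathcal A_j|}}\Big)\to0 .
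$$

The interval here is the one obtained by treating the fitted group as a true group. Theorem 4 applies even when all shapes are equal. In that case $\lambda=\log J$ gives $\mathrm{RM}\to0$, whereas BIC gives $\mathrm{RM}\to1$.

## 5 DISCUSSION

On a graph built from the estimates, the fused lasso acts as a shrinkage estimator, and it is optimal for suitable weights and a known penalty level. Its partition should not be read as a classification. In Theorem 3 the group boundaries fall on exceptionally wide sampling gaps, and their number diverges even when there are only two true groups.

The results have several limitations. We assumed exact GPD exceedances, as in the main simulation of YMK, and shapes within a bounded number of standard errors of one another. We give no rates or numerical study, and convergence for fixed $r$ should be expected to be slow. Theorem 2 requires degrees larger than $\log J$, so it does not cover graphs as sparse as those in the supplement of YMK. Theorems 3 and 4 are proved only for $r=1$, independent clusters and shapes of known sign. None of the results concerns a graph fixed in advance from geography.

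## APPENDIX

Positive constants $c,C,\eta$ may change from line to line. An event holds *with high probability* (whp) if its probability is $1-O(m^{-\eta})$. We write $A\simeq B$ if $|A-B|\le m^{-\eta}$ whp. The symbols $\zeta_i$ denote independent standard exponential variables. On $T_m=(\Gamma-\gamma_0)/s$, define
$$
L_j(t)=\max_{\gamma\in\Gamma,\,\sigma}\ell_j(\gamma,\sigma)-\max_\sigma\ell_j(\gamma_0+st,\sigma).
$$
By scale equivariance, the law of $(\theta_j,x_j,L_j)$ does not depend on $j$.

### A.1 The likelihood of one cluster

**Lemma 1.** *Assume (C1), fix $M>0$, and let $m$ be large.*

*(a) Given $\theta_j$, the Kolmogorov distance between the law of $x_j-\theta_j$ and $N(0,1)$ is $O(m^{-\eta})$. Uniformly for $|t|\le M$, we have $L_j(t)\simeq(t-x_j)^2/2$ and $L_j'(t)\simeq t-x_j$, the derivative existing whp.*

*(b) There are identically distributed $W_j\ge0$ with $Ee^{cW_j}\le C$ such that $L_j(t)\ge ct^2-W_j$ on $T_m$. In particular, $cx_j^2\le W_j$. Moreover, $\sup_{|t|\le M}L_j(t)$ is bounded in $L^2$.*

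*(c) $P(x_j\in B)\ge\int_B(f-m^{-\eta})$ for every bounded interval $B$.*

*(d) If $0\notin\Gamma$, then for each $t\in T_m$ there is a smooth $\bar L\ge L_j$ on $T_m$ with $\bar L(t)=L_j(t)$ and*
$$
|\bar L'(t)|\le C\{L_j(t)+W_j\}^{1/2}+Cm^{-1/2}\{L_j(t)+W_j\}.
$$

*Proof.* Drop $j$, condition on $\theta$, and rescale so that the true $\xi$ is $1$. All bounds are uniform in $\theta$. Write $\mu=(\gamma,\log\sigma)$, and mark true values by $\circ$. Choose a compact interval $\Gamma'\subset(-1/2,\infty)$ that has $\Gamma$ in its interior and avoids $0$ if $\Gamma$ does. Choose $2<q<p<3$ with $\min\Gamma'>-1/p$. For $\mu^\circ+u/\sqrt m\in\Gamma'\times\mathbb R$, put
$$
Z(u)=\prod_{i=1}^m\frac{h_{\mu^\circ+u/\sqrt m}(Y_i)}{h_{\mu^\circ}(Y_i)} .
$$
The shape $\gamma_0+st$ corresponds to $u_1=(1+\gamma_0)(t-\theta)$.

*Step 1: local expansion.* Write $Y_i=y(\zeta_i)$ with $y(v)=\int_0^ve^{\gamma^\circ a}da$. Then $y'=1+\gamma^\circ y$ and $(1+y(v))/(1+\gamma^\circ y(v))\le Ce^{v/p}$. We have
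$$
\log h_\mu(Y_i)=-\log\xi-(1+\gamma)\int_0^{Y_i}\frac{dz}{\xi+\gamma z}.
$$
If $|\mu-\mu^\circ|\le ce^{-\zeta_i/p}$, the denominator is at least $(1+\gamma^\circ z)/2$. Differentiating and substituting $z=y(v)$ then gives
$$
|\nabla_\mu^k\log h_\mu(Y_i)|\le Ce^{k\zeta_i/p},\qquad k=1,2,3. \tag{A1}
$$
This holds for any true shape in $\Gamma'$, so the score has a uniformly bounded $q$th moment.

Whp $\max_ie^{\zeta_i/p}\le m^{1/q}$. Then (A1) applies throughout $|u|\le\log m$, and the third derivatives of $\log Z$ there are at most $Cm^{1/q-3/2}\sum_ie^{2\zeta_i/p}\simeq0$. The second derivatives of $\log h$ have a bounded moment of order $q/2>1$. The von Bahr–Esseen inequality therefore gives
$$
\nabla^2\log Z(u)\simeq-I(\gamma_0)\quad\text{uniformly for }|u|\le\log m. \tag{A2}
$$
By the Berry–Esseen theorem with $q$ moments, each coordinate of $\Delta=\nabla\log Z(0)$ is within Kolmogorov distance $O(m^{-\eta})$ of its normal limit.

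*Step 2: global bound.* We follow the method of Ibragimov and Has'minskii (1981, Section I.5). First,
$$
\int\sqrt{h_\mu h_{\mu^\circ}}\le\exp\{-c\min(|\mu-\mu^\circ|^2,|\mu-\mu^\circ|)\}.
$$
Near $\mu^\circ$, this follows by restricting the Hellinger distance to $y\in[1/2,1]$. There the density is smooth and positive, and the two scores are linearly independent by analyticity. On compact sets away from $\mu^\circ$, it follows from identifiability. For large $|\log\xi|$, split the integral at $y=\sqrt\xi$. On each side one of the two laws has mass at most $Ce^{-c|\log\xi|}$, and the Cauchy–Schwarz inequality applies.

Put $H=Z^{1/q}$ and $\psi(u)=\min(|u|^2,\sqrt m|u|)$. Then $EH(u)\le(EZ^{1/2})^{2/q}\le e^{-c\psi(u)}$. A change of measure and the Marcinkiewicz–Zygmund inequality give
$$
E\big[|\nabla H(u)|^q;H>0\big]\le E_\mu\Big|m^{-1/2}\sum_i\nabla_\mu\log h_\mu(Y_i)\Big|^q\le C .
$$
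The function $H$ is continuous, and smooth where positive. Let $S$ be a unit square and $0<a\le1$. Apply Morrey's inequality to $(H-\epsilon)_+$ on subsquares of side $a$, and let $\epsilon\downarrow0$. This gives
$$
\sup_SH\le a^{-2}\int_SH+Ca^{1-2/q}\Big(\int_{S\cap\{H>0\}}|\nabla H|^q\Big)^{1/q}.
$$
Taking $a=\exp(-c\inf_S\psi/4)$ yields $E\sup_SH\le Ce^{-c\inf_S\psi}$ with a smaller $c$. Since $\sup_S\psi\le4\inf_S\psi+8$, summation over a cover by unit squares shows that
$$
\log Z(u)\le W^\circ-c\psi(u)\ \text{ for all }u,\qquad Ee^{W^\circ/q}\le C. \tag{A3}
$$

*Step 3: parts (a) and (b).* Whp $W^\circ$ and $|\Delta|$ are at most $\log m$. By (A3), the global maximizer of $Z$ then lies in $|u|<\log m$. So do the maximizers over $u_2$ for bounded $u_1$. Because $I(\gamma_0)$ is diagonal, (A2) gives $x\simeq\theta+(1+\gamma_0)\Delta_1$ and
$$
\log Z(u)\simeq-\tfrac12(t-x)^2+\text{a quadratic in }u_2 \tag{A4}
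$$
on this ball, together with the gradients. Strict concavity and maximization over $u_2$ prove (a).

Since $|u_1|\le C\sqrt m$, we have $\psi(u)\ge cu_1^2$. Thus (A3) gives the lower bound in (b), with $W=W^\circ+C$. For the upper bound, $L(t)\le W^\circ-\log Z(u)$ for any choice of scale.

If $\gamma_0\ne0$, choose $\xi=\gamma/\gamma^\circ$. For $|t|\le M$,
$$
-\log Z=m(\log\xi+\xi^{-1}-1)+(\xi^{-1}-1)\sum_i(\zeta_i-1)\le C+Cm^{-1/2}\Big|\sum_i(\zeta_i-1)\Big| .
$$

If $\gamma_0=0$, then (A1) holds with $p=12$. On $\{\max\zeta_i\le5\log m\}$, Taylor's formula gives $|\log Z(u_1,0)|\le C|\Delta|+Cm^{-1}\sum e^{\zeta_i/6}$, which is bounded in $L^2$. On the complement, choose $\xi=1+\max Y_i$. Then $-\log Z\le m(3+\max\zeta_i)$, whose second moment on that event tends to zero.

*Step 4: part (c).* We perturb the sample so that $x$ moves at unit speed. Choose $b\in C_c^\infty(1/2,1)$ such that, at shape $\gamma_0$ and $\xi=1$,
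$$
(1+\gamma_0)\int b\,h\,\partial_y\partial_\gamma\log h\,dy=1 .
$$
This is possible because the shape score is analytic and nonconstant in $y$. For $|a|\le1$, put $Y_i^a=Y_i+ab(Y_i)/\sqrt m$. Let $Z^a$ and $x^a$ be computed from these data.

For a small $c_0$ and $|u|\le c_0\sqrt m$, smoothness on $[1/2,1]$ gives $Z^a(u)\le e^{C|u|}Z(u)$. For larger $|u|$, use $Y_i^a\ge e^{-C/\sqrt m}Y_i$ and the monotonicity of $h$ in $y$. These give $Z^a(u)\le e^{C'\sqrt m}Z(u_1,u_2+C)$. In both cases,
$$
\log Z^a(u)\le W^\circ+C|u|-c\psi(u).
$$
Hence whp the maximizers of all $Z^a$ lie in $|u|<\log m$. On this ball, (A2) holds for $Z^a$ uniformly in $a$. Also,
$$
\partial_a\nabla\log Z^a(u)=m^{-1}\sum_ib(Y_i)\,\partial_y\nabla_\mu\log h_\mu(Y_i^a)\simeq\int b\,h\,\partial_y\nabla_\mu\log h\,dy .
$$
The implicit function theorem gives $dx^a/da\simeq1$, uniformly in $|a|\le1$.

By a change of variables, $P(x\in B)=E[\mathcal L^a;x^a\in B]$, where
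$$
\mathcal L^a=\prod_i\frac{h_{\mu^\circ}(Y_i^a)}{h_{\mu^\circ}(Y_i)}\Big(1+\frac{ab'(Y_i)}{\sqrt m}\Big)=e^{aS_m+O(a^2)} .
$$
Here $S_m=m^{-1/2}\sum_i\{(bh_{\mu^\circ})'/h_{\mu^\circ}\}(Y_i)$ has mean zero and bounded variance.

Let $\alpha=m^{-\eta'}$ with $\eta'>0$ sufficiently small. Let $\mathcal E$ be the event that $|S_m|\le\alpha^{-3/4}$ and $\sup_a|dx^a/da-1|\le\alpha$. Then $P(\mathcal E^c)=O(\alpha^{3/2})$. Average over $|a|\le\alpha$ and substitute $z=x^a$ to obtain
$$
P(x\in B)\ge\frac{1-C\alpha^{1/4}}{2\alpha(1+\alpha)}\int_BP\{\mathcal E,\ |x-z|\le\alpha(1-\alpha)\}\,dz .
$$
By (a), the integrand is $2\alpha\phi(z-\theta)+O(\alpha^{3/2})$, where $\phi$ is the standard normal density. Integration over $\theta$ proves (c).

*Step 5: part (d).* Let $\xi$ maximize the likelihood at $\gamma=\gamma_0+st$. Along the curve $(\gamma/\nu,\xi/\nu)$, $\nu>0$, the negative log-likelihood is
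$$
\text{const}+m(\varrho\nu-\log\nu),\qquad\varrho=(m\gamma)^{-1}\sum_i\log(1+\gamma Y_i/\xi).
$$
This curve defines a majorant $\bar L$ with $|\bar L'(t)|\le C\sqrt m|\varrho-1|$. Moving $\nu$ from $1$ by $c\min(|\varrho-1|,1)$ keeps the shape in $\Gamma'$. In one direction it increases the log-likelihood by at least $c'm\min(|\varrho-1|^2,|\varrho-1|)$. By (A3), the increase is at most $L(t)+W^\circ$. ∎

*Proof of Proposition 1.* The MSE is minimized by the posterior mean of $\theta_j$, which by independence uses only cluster $j$. Knowing $\sigma_j$ means setting $u_2=0$. By (A4), this bounded posterior mean is $t_B(x_j)+o_P(1)$, so its risk tends to $R_B$. Lemma 1(a,b) gives $E(x_j-\theta_j)^2\to1$. ∎

### A.2 From cut weights to the limit rule

Relabel the clusters so that $x_1\le\dots\le x_J$. Moment bounds from Lemma 1 will be applied to sums over all clusters, which relabelling does not change. The vector $\hat t$ minimizes
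$$
\Phi(t)=J^{-1}\sum_jL_j(t_j)+\mathrm{Pen}(t),\qquad \mathrm{Pen}(t)=\sum_{j<k}a_{jk}|t_j-t_k|,\qquad a_{jk}=\frac{\lambda sv_{jk}}J .
$$
For both graphs, $a_{jk}\ge a_{j'k'}$ whenever $j'\le j<k\le k'$. Define the cut weights $w_i=\sum_{j\le i<k}a_{jk}$. For nondecreasing $t$, we have $\mathrm{Pen}(t)=\sum_iw_i(t_{i+1}-t_i)$.

The next lemma is a version of the order preservation of Chiquet et al. (2017) that does not involve the loss.

**Lemma 2.** *The isotonic regression $\bar t$ of any vector $t$ satisfies $\mathrm{Pen}(\bar t)\le\mathrm{Pen}(t)$.*

*Proof.* By truncation and monotone convergence, we may assume finite weights. Divide the indices into the blocks on which $\bar t$ is constant. Keeping only pairs in different blocks gives $\mathrm{Pen}(t)\ge\sum_jb_jt_j$, with equality for $\bar t$, where
$$
b_j=\sum_{i\text{ in earlier blocks}}a_{ij}-\sum_{k\text{ in later blocks}}a_{jk}.
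$$
Within a block, $b_j$ is nonincreasing, while $t-\bar t$ has nonnegative partial sums and total zero. Summation by parts gives $\sum b_j(t_j-\bar t_j)\ge0$. ∎

Put $z_i=F^{-1}(i/J)$, and identify a vector $t$ with the step function equal to $t_i$ on $(z_{i-1},z_i]$. Then $\|t\|^2=J^{-1}\sum t_i^2$. By (C2), the empirical distribution function of the $x_j$ has variance at most $D/J$ at each point. Lemma 1(a,b) thus implies that the empirical quantiles converge locally uniformly and that $\|x-\mathrm{id}\|\to0$, both in probability.

**Lemma 3.** *Let $w=\tau f$ or $w=\tau f^2/2$ with $0\le\tau<\infty$, and let $t^*=\operatorname{Iso}(\mathrm{id}+w'/f)$. Suppose that*

- *(L) $\max_i\{w(z_i)-w_i\}_+\to0$ in probability;*
- *(U) for all $z$ and $\epsilon>0$, with probability tending to one, some $i$ has $|z_i-z|<\epsilon$ and $w_i<w(z)+\epsilon$.*

*Then $t^*$ is the limit rule. If $t^*$ is constant, (U) is not needed.*

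*Proof.* The function $g=\mathrm{id}+w'/f$ is Lipschitz. By the greatest convex minorant description of $\operatorname{Iso}$, the function $t^*$ is continuous and is locally constant wherever it differs from $g$. So $t^*$ is Lipschitz. Define
$$
\Psi(t)=\tfrac12\|t-\mathrm{id}\|^2-\int tw'=\tfrac12\|t-g\|^2+\text{const}.
$$
For bounded nondecreasing $t$, we have $-\int tw'=\int w\,dt$ and $\Psi(t)\ge\Psi(t^*)+\frac12\|t-t^*\|^2$.

Take a nondecreasing function $t^0$ with finitely many values, and move its jumps to nearby indices supplied by (U). By Lemma 1(a,b), the resulting vector has $\Phi\le\Psi(t^0)+o_P(1)$. Such functions approximate $t^*$ in $L^2(f)$, so
$$
\Phi(\hat t)\le\Psi(t^*)+o_P(1). \tag{A5}
$$
For constant $t^*$, take $t^0=t^*$.

For the lower bound, let $[t]$ denote truncation to $[-M,M]$. Put $c_1=\min(c/2,1/4)$, with $c$ from Lemma 1(b). Let $\epsilon_j\ge0$ be the smallest number such that
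$$
L_j(t)\ge\tfrac12([t]-x_j)^2+c_1(t-[t])^2-\epsilon_j\quad\text{on }T_m. \tag{A6}
$$
Without $\epsilon_j$, the right side minus the left is at most $(M+|x_j|)^2/2+W_j-ct^2/2$. So $\epsilon_j$ is uniformly integrable, and only a tight range of $t$ matters. If $L_j(t)$ is replaced by $(t-x_j)^2/2$, the same difference is at most $(|x_j|-M)_+^2$. By Lemma 1(a), the average $\bar\epsilon$ of the $\epsilon_j$ therefore satisfies $\limsup E\bar\epsilon\le E(|X|-M)_+^2$.

Let $\bar t$ be the isotonic regression of $[\hat t]$. Since $x$ is nondecreasing,
$$
\|[\hat t]-x\|^2\ge\|[\hat t]-\bar t\|^2+\|\bar t-x\|^2 .
$$
Lemma 2 and (L) give $\mathrm{Pen}(\hat t)\ge\mathrm{Pen}([\hat t])\ge\mathrm{Pen}(\bar t)\ge\int w\,d\bar t-o_P(1)$. Consequently,
$$
\Phi(\hat t)\ge\Psi(t^*)+\tfrac12\|\bar t-t^*\|^2+\tfrac12\|[\hat t]-\bar t\|^2+c_1\|\hat t-[\hat t]\|^2-\bar\epsilon-o_P(1).
$$
Comparing with (A5) and letting $M\to\infty$ gives $\|\hat t-t^*\|\to0$ in probability. Since $t^*$ is Lipschitz, also $J^{-1}\sum\{\hat t_j-t^*(x_j)\}^2\to0$ in probability. Finally, $\Phi(\hat t)\le\Phi(0)$ implies, for every $\lambda$,
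$$
c\|\hat t\|^2\le J^{-1}\sum_j\{L_j(0)+W_j\}. \tag{A7}
$$
The right side is bounded in $L^2$, so the convergence holds in mean. ∎

### A.3 The weakest cuts

**Lemma 4.** *(a) The bounds (2) hold, and $\kappa(b)\le\nu\kappa(\nu b)$ for $\nu\ge1$.*

*(b) $P\{\mathcal C(\zeta)\le\kappa(b)\}\le e^{-b}$ for $b>0$.*

*(c) If $r=O(\beta)$ and $0<\epsilon<1/4$, then $P\{\mathcal C(\zeta)\le\kappa_{J,r}/(1-4\epsilon)\}\ge J^{-1+\epsilon}$ for large $J$.*

*Proof.* (a) Exactly $d$ denominators in $\mathcal C$ have $d$ terms. The choice $e_0=1+\beta$, with all other entries $1$, gives the upper bound. If a denominator equals $d(1+u)$, Jensen's inequality gives $u-\log(1+u)\le\beta/d$. Hence $u\le\beta/d+\sqrt{2\beta/d}$, which gives the lower bound. If $\Lambda(e)\le\nu b$, then $e'=1+(e-1)/\nu$ satisfies $\Lambda(e')\le b$ and $e'\ge e/\nu$. This proves the last claim.

(b) The function $\mathcal C$ is convex and strictly decreasing in each entry. Thus a minimizer $e$ has $\Lambda(e)=b$, and $-\nabla\mathcal C(e)$ is a positive multiple of $a=(1-1/e_i)_i$. In particular, all $e_i>1$. By convexity, $\mathcal C(\zeta)\le\kappa(b)$ implies $a\cdot\zeta\ge a\cdot e$. The probability of this event is at most $e^{-a\cdot e}\prod(1-a_i)^{-1}=e^{-b}$.

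(c) Passing to subsequences, assume either $r=o(\beta)$ or $r\asymp\beta$. In the first case, the event $\zeta_0\ge(1-\epsilon)\beta$ suffices by (2).

In the second case, let $e$ attain $\kappa((1-3\epsilon)\beta)$, so that $1<e_i\le C\beta$. On each side of index $0$, form as many consecutive blocks of length $n=\lfloor\sqrt r\rfloor$ as possible, working outward. Require that $\zeta_0\ge e_0+\epsilon\beta$ and that each block sum of $\zeta$ be at least that of $e$. If $e$ has mean $y$ on a block, that block succeeds with probability at least
$$
e^{-ny}\frac{(ny)^{n-1}}{(n-1)!}\ge\frac{c}{y\sqrt n}\,e^{-n(y-1-\log y)} .
$$
By Jensen's inequality, the whole event has probability at least
$$
\exp\{-\Lambda(e)-\epsilon\beta-O(\sqrt\beta\log\beta)\}\ge J^{-1+\epsilon}.
$$
On this event, $\zeta_{-k}+\dots+\zeta_l\ge e_{-(k-n)}+\dots+e_{l-n}$ for $k,l\ge n$. These terms contribute at most $\mathcal C(e)\le\kappa_{J,r}/(1-3\epsilon)$ to $\mathcal C(\zeta)$. The other terms contribute at most $2nr/(\epsilon\beta)=o(\kappa_{J,r})$. ∎

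*Proof of Theorem 1.* First let $\tau<\infty$. We verify (L) and (U) for $w=\tau f$. Call $i$ *central* if $|z_i|\le M$, with $M$ fixed but arbitrary. Since $w$ vanishes at infinity, it suffices to check (L) for central $i$. Uniformly over the edges crossing central cuts,
$$
F(x_k)-F(x_j)=(1+o_P(1))f(z_i)(x_k-x_j). \tag{A8}
$$
By taking subsequences, we need only treat two cases.

*Case 1: $r/(D\beta)\to\infty$.* Here $\kappa_{J,r}\sim r$. Let $N_B$ count the $x_j$ in an interval $B$. Hölder's inequality over the $D$ classes, as in Janson (2004), gives the Chernoff bound
$$
P\{N_B\le(1-\epsilon)EN_B\}\le\exp\{-\epsilon^2EN_B/(2D)\}.
$$
Divide a fixed compact interval into cells of length $l$, with $Jl/(D\beta)\to\infty$. By Lemma 1(c) and a union bound, for each $\epsilon>0$ and with probability tending to one,
$$
N_B\ge(1-\epsilon)J\int_Bf\quad\text{for every cell }B. \tag{A9}
$$

Take $l=\epsilon r/J$. An edge with $k-j=d$ has fewer than $d$ points strictly between its ends. Hence $(1-\epsilon)J\{F(x_k)-F(x_j)\}\le d+2\epsilon r$, and
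$$
w_i\ge(1-\epsilon-o_P(1))\,\lambda f(z_i)\sum_{d=1}^r\frac d{d+2\epsilon r}.
$$
The sum is at least $r\{1-2\epsilon\log(1+1/(2\epsilon))\}$. Letting $\epsilon\downarrow0$ proves (L).

For ranks $a<b$, each edge contributes at most $\lambda/J$ to $\sum_{a\le i<b}w_i(x_{i+1}-x_i)$, where zero spacings are omitted. At most $r(b-a+r)$ edges contribute. Thus
$$
\min_{a\le i<b}w_i\le\lambda r\,\frac{b-a+r}{J(x_b-x_a)} .
$$
If $z_a\to z$ and $z_b\to z+\epsilon$, the right side tends to $\tau\{F(z+\epsilon)-F(z)\}/\epsilon$. This proves (U).

*Case 2: $D=1$ and $r=O(\beta)$.* Write $x_i=Q_m(U_i)$, where $Q_m$ is the common quantile function and the $U_i$ are uniform order statistics. Put $\Theta=F\circ Q_m$. Since $P\{Q_m(u)<x<Q_m(v)\}\le v-u$, Lemma 1(a,c) shows that $\Theta$ is Lipschitz on each compact interval in $(0,1)$, and that there
$$
\Theta'\le1+m^{-\eta},\qquad|\Theta-\mathrm{id}|\le m^{-\eta},\qquad\int|\Theta'-1|=O(m^{-\eta}). \tag{A10}
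$$
The third bound follows from the first two.

Represent $U_{i+1}-U_i=\zeta_i/\sum_{k=0}^J\zeta_k$. By (A8) and (A10), uniformly over central $i$,
$$
w_i\ge(1-o_P(1))\,\lambda f(z_i)\,\mathcal C(\zeta_{i-r+1},\dots,\zeta_{i+r-1}).
$$
Lemma 4(a,b) with $b=(1+\epsilon)\beta$ and a union bound prove (L).

For (U), join the ends of $B=[F(z),F(z+\epsilon)]$ to form a circle. Given their number, the points $U_i$ in $B$ form a uniform sample on this circle. For each circular spacing, add the reciprocal lengths of all arcs that contain it and consist of at most $r$ spacings. There are of order $J/r$ disjoint stretches of $2r$ spacings. By the exponential representation and Lemma 4(c), the smallest of these sums is at most $(1+o_P(1))J\kappa_{J,r}$.

By rotation invariance, the midpoint $u^*$ of the minimizing spacing is uniform on $B$. The arcs involved have length $o_P(1)$, so with probability tending to one none crosses the joined ends. By (A10) and the Hardy–Littlewood maximal inequality, the supremum of the averages of $|\Theta'-1|$ over subintervals of $B$ containing $u^*$ tends to zero in probability. Thus $\Theta$ changes all these arc lengths by a factor $1+o_P(1)$. By (A8), the corresponding cut has $w_i\le(1+o_P(1))\lambda\kappa_{J,r}f(z_i)$. This proves (U).

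*Conclusion.* Lemma 3 gives the limit rule for finite $\tau$. Since $f'/f=-x+O(1)$, there is a finite $\tau_0$ with $\int_z^\infty(x-E\theta)f(x)\,dx\le\tau_0f(z)$ for all $z$. This says that $t_{\tau_0}\equiv E\theta$. If $\tau=\infty$, the lower bounds above give (L) for $w=\tau_0f$, and the last sentence of Lemma 3 applies.

For $\tau\le1$, the function $(1-\tau)x+\tau t_B$ is already nondecreasing, and (3) gives the stated risk. If $G$ is not a point mass, then $t_B'>0$, so $t_B$ remains monotone under small smooth perturbations of compact support. Hence $\operatorname{Iso}(g)=t_B$ forces $g=t_B$, and $t_\tau=t_B$ only for $\tau=1$. The equivalence follows from (3) by taking subsequences. ∎

*Proof of Theorem 2.* We apply Lemma 3 with $w=\tau f^2/2$. Use (A9) with $l=\epsilon\omega$. Counting pairs in the $a$th cell to the left and the $b$th cell to the right of the cell of $x_i$ gives, for central $i$,
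$$
w_i\ge(1-\epsilon-o_P(1))^2\,\lambda sJ\omega^2f(z_i)^2\ \epsilon^2\sum_{a,b\ge1}\rho((a+b+1)\epsilon).
$$
As $\epsilon\downarrow0$, the Riemann sum tends to $\rho_1$. This proves (L).

For (U), keep these cells but use (A9) with relative error $\epsilon^2$. The total count in a fixed small interval $B$ around $z$ is $(1+o_P(1))J\int_Bf$. Divide $B$ into runs of $2\lceil1/\epsilon\rceil$ cells. In some run, the total excess over the bounds (A9) is at most $3\epsilon^2J\int_{\rm run}f$. Each cell of that run then holds at most $(1+C\epsilon)J\int_{\rm cell}f$ points. The cut at the middle of the run satisfies
$$
w_i\le(1+C\epsilon)^2\lambda sJ\omega^2f(z_i)^2\ \epsilon^2\sum_{a,b\ge0}\rho((a+b)\epsilon)+o_P(1),
$$
which proves (U).

The limit rule stays within $\tau\sup|f'|$ of the identity, whereas $t_B$ is bounded. By (3), its risk exceeds $R_B$. For $\tau\le\sqrt{2\pi}$, we have $\tau f''\ge-1$ and $\tau f\le1$. Then $x+\tau f'$ is nondecreasing, and Stein's identity gives the stated risk. ∎

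### A.4 The fitted groups

*Proof of Theorem 3.* By (C3), every error $m^{-\eta}$ is also $O(J^{-\eta})$, after changing $\eta$. Define central ranks by some $M>|a|+|b|+1$, and put $u_i=i/J$. Note that $t_\tau'=1-\tau+\tau V>0$. Statements below hold with probability tending to one, and error terms are uniform over central ranks.

*Step 1: the jumps are vertices of a convex hull.* We have $\|\hat t\|=O_P(1)$ and $\sum w_i|\hat t_{i+1}-\hat t_i|=O_P(1)$. By (L), the central $\hat t_i$ are therefore uniformly $O_P(1)$, and in particular interior to $T_m$.

Let $g_j=\bar L_j'(\hat t_j)$, with the majorants of Lemma 1(d) taken at $\hat t_j$. The vector $\hat t$ also minimizes the objective with each $L_j$ replaced by $\bar L_j$. Its optimality conditions provide numbers $S_i$, for central $i$, such that
$$
S_i-S_{i-1}=g_i/J,\qquad|S_i|\le w_i,\qquad S_i=w_i\operatorname{sgn}(\hat t_{i+1}-\hat t_i)\ \text{ at jumps}.
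$$
On the event in Lemma 1(a), we have $|g_j-(\hat t_j-x_j)|\le m^{-\eta}$. Off this event, Lemma 1(b,d) bounds the same quantity, over any bounded range of $\hat t_j$, by a variable bounded in $L^2$. The Cauchy–Schwarz inequality gives
$$
J^{-1}\sum_{\text{central }j}|g_j-\hat t_j+x_j|=O_P(J^{-\eta}).
$$
Also, $x_i-z_i=O_P(J^{-\eta})$ by (A10). Let $A$ be a primitive of $F^{-1}$. A suitable primitive $T$ of $\hat t\circ F^{-1}$ then satisfies
$$
T(u_i)=A(u_i)+S_i+\varepsilon_i,\qquad\varepsilon_i=O_P(J^{-\eta}).
$$

By Theorem 1, $S_i-\tau f(z_i)$ is constant in $i$ up to $o_P(1)$. Since $t_\tau$ is strictly increasing, there are central upward jumps on both sides of $[a,b]$. At such a jump, $S_i=w_i\ge\tau f(z_i)-o_P(1)$. Hence $S_i>0$ for all central $i$, and there are no central downward jumps.

Put $p_i=A(u_i)+w_i+\varepsilon_i$. On the central range, $T$ is convex, lies below the points $(u_i,p_i)$, and has all its kinks at such points. Over $[F(a),F(b)]$, the jumps of $\hat t$ are therefore exactly the vertices of the lower convex hull of the central points.

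*Step 2: the heights.* With the $\zeta_i$ of Case 2 above, put
$$
\beta'=\beta-\tfrac12\log\beta,\qquad y_i=\beta'-\zeta_i,\qquad\tau_J=\lambda/\beta' .
$$
The $y_i$ are independent, and $P(y_i\le y)=\sqrt\beta\,e^y/J$ for $y\le\beta'$. In particular, $\min y_i\ge-\log\beta$. Call $i$ *low* if $y_i\le\log\beta$. By (A10),
$$
w_i\ge(1-O_P(J^{-\eta}))\,\lambda f(z_i)/\zeta_i .
$$

For low $i$, this is an equality up to a factor $1+O_P(J^{-\eta})$. Indeed, on the central range the nonnegative measure $(1+m^{-\eta}-\Theta')\,du$ has mass $O(J^{-\eta})$. Low spacings are longer than $(\beta-2\log\beta)/J$, and a fixed $u$ lies in such a spacing with probability $O(\beta^3/J)$. So all low spacings together carry mass $O_P(\beta^3J^{-1-\eta})$, while each has length of order $\beta/J$.

Let $H=A+\tau_Jf\circ F^{-1}$. Expanding $\lambda/\zeta_i=\tau_J/(1-y_i/\beta')$ gives
$$
\beta p_i\ge\beta H(u_i)+\tau_Jf(z_i)\min(y_i,\log\beta)+o_P(1),\quad\text{with equality for low }i. \tag{A11}
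$$
Moreover, $H''\to(t_\tau'/f)\circ F^{-1}>0$ uniformly on the central range.

*Step 3: the local limit.* Divide the $u$-axis into windows of length $\beta^{-1/2}$. For $u=F(z)$, let $N_J(u)$ be the number of vertices in the window containing $u$, and let $u^0$ be the left end of that window. Apply the affine map
$$
q_i=\sqrt\beta(u_i-u^0),\qquad \tilde p_i=\frac{\beta\{p_i-H(u^0)-H'(u^0)(u_i-u^0)\}}{\tau f(z)} .
$$
The points $(q_i,y_i)$ converge to a Poisson process with intensity $e^y\,dq\,dy$. On bounded sets, (A11) gives
$$
\tilde p_i=y_i+kq_i^2/2+o_P(1),\qquad k=\frac{t_\tau'(z)}{\tau f(z)^2}.
$$

By (A11) and the convexity of $H$, any central point with $\tilde p_i\le R(1+|q_i|)$ has $y_i\le C_R-cq_i^2$. The expected number of points satisfying the latter inequality with $|q_i|>n$ tends to zero as $n\to\infty$, uniformly in large $J$. Hence the finite configuration in the region $\{\tilde p\le R(1+|q|)\}$ converges in law to its Poisson counterpart, which is in general position.

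A supporting line at a vertex over $[0,1]$ lies below the lowest points over $[-2,-1]$ and $[2,3]$, so its coefficients are $O_P(1)$. Points outside the region thus affect $N_J(u)$ with a probability that vanishes as $R\to\infty$. It follows that $N_J(u)$ converges in law to the number $N_k$ of lower-hull vertices over $[0,1]$ of the Poisson points $(q,y+kq^2/2)$. For distinct values of $u$, the convergence is joint and the limits are independent.

This Poisson hull is the one that describes Gaussian polytopes (Calka and Yukich 2015), and its vertex intensity corresponds to the constant of Rényi and Sulanke (1963). We compute it directly. Two Poisson points with $q_1<q_2$ lie on a unique parabola $y=v-k(q-q_0)^2/2$. The Jacobian of $(v,q_0)\mapsto(y_1,y_2)$ is $k(q_2-q_1)$. The points span an edge if no point lies under the parabola, which has probability $\exp(-e^v\sqrt{2\pi/k})$. Counting edges by their left ends with Mecke's formula gives
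$$
EN_k=\int_{\mathbb R}e^{2v}\exp\big(-e^v\sqrt{2\pi/k}\big)dv\iint_{q_1<q_2}k(q_2-q_1)e^{-k(q_1^2+q_2^2)/2}dq_1dq_2=\sqrt{k/\pi}.
$$

*Step 4: summation.* Every central window contains a point with $y_i\le\frac12\log\beta$. For a given window, let $y^*$ be the larger of the minima of $y_i$ in its two neighbours. A vertex lies below the chord through those two points, so (A11) implies $y_i\le y^*+C$ for each vertex in the window. Given the neighbours, the number of indices with this property is binomial with mean at most $Ce^{y^*}$. The variable $e^{y^*}$ has an exponential tail. Hence, on one event whose probability tends to one, all $N_J(u)$ have uniformly bounded second moments.

For fixed $n$, Step 3 and dominated convergence show that $\int_{F(a)}^{F(b)}\min(N_J(u),n)\,du$ has vanishing variance and converges to $\int E\min(N_k,n)\,du$. The second moment bound allows $n\to\infty$. The number of jumps over $[F(a),F(b)]$, divided by $\sqrt\beta$, therefore converges in probability to
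$$
\int_a^b\sqrt{k/\pi}\,f(z)\,dz=\int_a^b\sqrt{t_\tau'(z)/(\pi\tau)}\,dz .
$$
Since $x_i-z_i\to0$ and the limit is continuous in $a$ and $b$, the same holds for $K[a,b]$. ∎

*Proof of Theorem 4.* First take $\lambda=\tau\beta$ with $0<\tau<1$. By (A5),
$$
J^{-1}\sum_jL_j(\hat t_j)\le\Psi(\mathrm{id})+o_P(1)=\tau+o_P(1).
$$
Define $g_j$ as in the previous proof, for all $j$. At a jump $i$, shift all coordinates on one side slightly so as to reduce the jump, and truncate to $T_m$. No other term of the penalty increases. Optimality therefore gives
$$
\lambda\le(x_{i+1}-x_i)\min\Big(\sum_{j\le i}|g_j|,\ \sum_{j>i}|g_j|\Big).
$$
Summing shows that the number of jumps whose spacing lies outside $(-M,M)$ is at most
$$
\lambda^{-1}\sum_j|g_j|(|x_j|-M)_+ .
$$
By Lemma 1(b) and (C3), $\max|x_j|=O_P(\sqrt\beta)=o_P(\sqrt m)$. Lemma 1(d) and the Cauchy–Schwarz inequality now bound the last sum by
$$
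CJ\{E(|X|-M)_+^2\}^{1/2}+o_P(J).
$$
By Theorem 3, there are $O_P(\sqrt\beta)$ other jumps. Letting $M\to\infty$ gives $K(\tau\beta)=o_P(J/\beta)$.

Up to a constant, BIC equals $2\sum L_j(\hat t_j)+K\log(mJ)$. At $\lambda=\tau\beta$, this is at most $2\tau J+o_P(J)$. Since $\tau$ is arbitrarily small, the fit at $\hat\lambda$ satisfies
$$
\sum_jL_j(\hat t_j)=o_P(J),\qquad K(\hat\lambda)=o_P(J).
$$
By (A6) and (A7), the first relation gives $E\|\hat t-x\|^2\to0$. This is the claimed limit rule.

For fixed $n$, at most $nK(\hat\lambda)=o_P(J)$ clusters belong to groups of size at most $n$. For any other cluster, coverage requires $|\hat t_j-\theta_j|\le Cz/\sqrt n$. By Lemma 1(a), the upper limit of the average coverage is at most $P(|N|\le Cz/\sqrt n)$. Let $n\to\infty$. ∎
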